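# Efficiency in Adaptive Experiments: The Exact Price of Design-Based Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precisely the average treatment effect (ATE) of a fixed population can be estimated after a given sequentially adaptive experiment. The variance of existing design-based methods is governed by the harmonic mean of the assignment probabilities. The efficiency bound for independent, identically distributed units is governed by their arithmetic mean. We show that the design-based optimum is governed by a third quantity, the *efficient propensity*, which the law of the assignment probabilities does not determine. For every sequential design, it gives the exact minimum variance of a design-unbiased estimator. For a class that includes sliding-window and discounted bandits, it also gives the shortest limiting length of a confidence interval that is valid for all fixed populations. We attain this length with control variates that look ahead in time and use only logged probabilities. The resulting estimator is asymptotically at least as precise as inverse propensity weighting, with or without mean augmentation, on every population. We evaluate the bound for Wei's design, Efron's design and two response-adaptive designs.

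## 1 Introduction

Adaptive experiments often run for a long time, and the units that arrive late need not resemble those that arrive early. Design-based inference protects against this by treating all potential outcomes as fixed and relying only on the randomization. Sengupta, Khamaru, Ghosh and Dasgupta [1] study inverse propensity weighted (IPW) and augmented (AIPW) estimators in this setting. Their notion of weak design stability lets the assignment probabilities $p_i$ fluctuate forever. The variances then involve the averages of $1/p_i$ and $1/(1-p_i)$, which can be large even when each arm receives half of the units.

If the units are i.i.d., only the average of $p_i$ matters. This raises a basic question: how much of the extra variance is the price of validity for every population, and how much is a defect of the estimator? When the design ignores outcomes, one can weight by marginal assignment probabilities instead. When it reacts to outcomes, those probabilities depend on unobserved potential outcomes, and it is unclear whether any alternative exists.

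We answer the question in four steps.

1. For every sequential design and sample size, we find the minimum variance of a design-unbiased estimator. Neither stability nor overlap is needed.
2. We prove a corresponding lower bound for all confidence intervals that are valid for every fixed population, whether or not they are based on unbiased estimators.
3. We construct a feasible estimator and interval, with a central limit theorem that is uniform over populations.
4. We show that this interval attains the lower bound for all designs that forget the past at a summable rate, and for both designs studied in [1].

The answer can lie at either extreme or strictly between them. We exhibit two designs for which the assignments and their probabilities have the same joint law. AIPW is optimal for the first and inefficient by an arbitrarily large factor for the second.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 applies them, and Section 6 concludes. All proofs are in the Supplementary Material.

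## 2 Related work

For nonadaptive sampling, the classical design-based benchmark is the bound of Godambe and Joshi [2]. It requires unbiasedness for every population and averages the variance over a working model. Theorem 1 extends it to outcome-adaptive assignment. Under complete randomization, Aronow, Green and Lee [3] bound the unidentified part of the variance using the quantile coupling of the two outcome distributions. We use their device.

The closest design-based results for adaptive experiments are those of [1] and of Li and Zhao [4]. The latter allow nonconverging probabilities and general outcome models, under concentration of the conditional variance. Both analyze estimators weighted by sequential propensities, and the optimality of these weights is the question left open.

Efficiency theory is better developed for i.i.d. units. Armstrong [5] gives bounds across designs. For a given design, Zhang and van der Laan [6] and Li and Simchi-Levi [7] identify the average propensity as the relevant quantity; see also Shen et al. [8]. We show that this benchmark can be unattainable once validity is required for every fixed population.

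Our proofs use the projection and local asymptotic methods of semiparametric theory [9, 10] and the coupling of Bressaud, Fernández and Galves [11]. The linear algebra of Lemma 3 parallels the characterization of process matrices by Oreshkov, Costa and Brukner [12].

## 3 Problem Description

A population is a table $y=(Y_i(0),Y_i(1))_{i\le N}$ with entries in $[-M,M]$. Put $\tau_i=Y_i(1)-Y_i(0)$. The target is $\bar\tau=N^{-1}\sum_i\tau_i$.

Unit $i$ receives $K_i\in\{0,1\}$, and we observe $X_i=(K_i,Y_i)$ with $Y_i=Y_i(K_i)$. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. The design specifies $p_i=\mathbb P(K_i=1\mid\mathcal F_{i-1})$ as a measurable function of $X_1,\dots,X_{i-1}$. Write
$$p_i(1)=p_i,\quad p_i(0)=1-p_i,\quad L_i=p_i(K_i),\quad \xi_i=2K_i-1,\quad Z_i=\xi_iY_i/L_i .$$
The IPW estimator is $N^{-1}\sum_i Z_i$. The *log* of the experiment is the sequence $O_i=(p_i,K_i,Y_i)$.

Let $\mathbb P_y$ denote the randomization distribution. An interval $\mathcal C_N$ is **honest** if
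$$\liminf_{N\to\infty}\ \inf_y\ \mathbb P_y(\bar\tau\in\mathcal C_N)\ge 1-\alpha .$$
We write $z$ for the $1-\alpha/2$ standard normal quantile.

Following [2], we require validity for all populations and measure precision on typical ones. Let $F=(F_0,F_1)$ be distributions on $[-M,M]$ with means $\mu_k$ and variances $\sigma_k^2>0$. Under $\mathbb P_F$, the rows of $y$ are i.i.d. with these marginals. Whatever their coupling, the data have density $\prod_iL_i$ with respect to $\nu^{\otimes N}$, where $\nu=\delta_0\otimes F_0+\delta_1\otimes F_1$. The smallest variance of $\tau_i$ over all couplings is
$$\kappa=W^2(F_0,F_1)-(\mu_1-\mu_0)^2,\qquad W^2(F_0,F_1)=\int_0^1\{F_1^{-1}(u)-F_0^{-1}(u)\}^2\,du .$$

Except in Theorem 1, we impose the following condition throughout.

**Assumption 1.** There is $\delta>0$ such that $p_i\in[\delta,1-\delta]$ for all $i$ and all histories.

## 4 Main Results

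A fixed population cannot react to the assignments. Functions that have the same mean in both arms capture this restriction. Define
$$A=\Big\{a\in L^2(\nu):\int a(0,\cdot)\,dF_0=\int a(1,\cdot)\,dF_1\Big\}.$$
Let $\mathcal A_m$ be the linear span of the products $a_1(x_1)\cdots a_m(x_m)$ in which every $a_j$ is a polynomial in $A$. The space $\mathcal A_0$ consists of the constants.

**Definition 1 (Efficient propensity).** With $w$ evaluated at $(X_1,\dots,X_{i-1})$, set
$$\pi_i(k)=\inf\big\{\mathbb E_F[p_i(k)w^2]:\ w\in\mathcal A_{i-1},\ \mathbb E_Fw=1\big\}.$$

Equivalently, $1/\pi_i(k)=\sup_{w\in\mathcal A_{i-1}}\{2\mathbb E_Fw-\mathbb E_F[p_i(k)w^2]\}$. The Cauchy–Schwarz inequality and the choice $w=1$ give
$$\frac1{\mathbb E_F[1/p_i(k)]}\ \le\ \pi_i(k)\ \le\ \mathbb E_F\,p_i(k).\tag{1}$$

### 4.1 Unbiased estimation under an arbitrary design

In this subsection, "almost every $y$" refers to $(F_0\otimes F_1)^{\otimes N}$.

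**Theorem 1.** Consider any sequential design.

(a) If $\mathbb E_yT=\bar\tau$ for almost every $y$, then
$$\operatorname{Var}_F(T)\ \ge\ \frac1{N^2}\sum_{i=1}^N\Big\{\frac{\sigma_0^2}{\pi_i(0)}+\frac{\sigma_1^2}{\pi_i(1)}\Big\}.$$

(b) If the right side is finite, it is attained by such an estimator, which may depend on $F$. Under Assumption 1, this estimator can be chosen unbiased for every $y$.

(c) The upper bound in (1) is an equality if and only if $\mathbb P_y(K_i=k)$ is the same for almost every $y$. Under Assumption 1, the lower bound is an equality if and only if $1/p_i(k)$ lies in the $L^2$ closure of $\mathcal A_{i-1}$.

The proof is in Section S1.1.

**Remark 1.** If $T$ is unbiased for every $y$, then $\mathbb E_F\operatorname{Var}_y(T)=\operatorname{Var}_F(T)-\operatorname{Var}(\tau_1)/N$. So the theorem also minimizes the expected randomization variance. An AIPW score has conditional variance $\sigma_{K_i}^2/L_i^2$ given $(\mathcal F_{i-1},K_i)$, whatever predictable outcome model it uses. Hence no AIPW estimator improves on the harmonic mean in (1).

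### 4.2 A lower bound for confidence intervals

Weak stability in [1] asks two averages to converge. We ask the same of all averages over windows of the log.

**Definition 2 (Local stability).** A design is locally stable at $F$ if there is a stationary sequence $(O_i)_{i\in\mathbb Z}$, with expectation $\bar{\mathbb E}$, such that
$$\frac1N\sum_{i\le N-r}h(O_{i+1},\dots,O_{i+r})\to\bar{\mathbb E}\,h(O_1,\dots,O_r)$$
in $\mathbb P_F$-probability for every $r$ and every continuous $h$. We call this sequence the *local limit*.

Evaluating $w\in\mathcal A_m$ at $(X_{-m},\dots,X_{-1})$, define
$$\frac1{\pi(k)}=\sup_{m}\sup_{w\in\mathcal A_m}\big\{2\bar{\mathbb E}w-\bar{\mathbb E}[p_0(k)w^2]\big\},\qquad V^\star=\frac{\sigma_0^2}{\pi(0)}+\frac{\sigma_1^2}{\pi(1)}-\kappa.\tag{2}$$

**Theorem 2.** Suppose the design is locally stable at $F$. If $\mathcal C_N$ is honest and $\mathbb P_F(\sqrt N\,|\mathcal C_N|\le2\ell)\to1$, then $\ell\ge z\sqrt{V^\star}$.

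**Remark 2.** The interval may use full knowledge of the design and of $F$. The proof, in Section S1.2, constructs populations in which each unit's outcomes depend slightly on the potential outcomes of its predecessors. These populations are fixed before the experiment begins. The design itself then correlates the perturbation with $p_i$.

### 4.3 The look-ahead estimator

Fix $d\ge1$. For each $0\le r\le d$ and each monomial $g$ of degree at most $d$, form
$$\frac{\xi_j\;g(O_{j-d},\dots,O_{j-1},\,p_j,\,X_{j+1},\dots,X_{j+r})}{L_jL_{j+1}\cdots L_{j+r}}.\tag{3}$$
Collect these variables in a vector $c_j$ for $d<j\le N-d$, and put $c_j=0$ otherwise.

The function $g$ may use later observations, but it does not use $X_j$. In the expectation given $\mathcal F_{j-1}$, the denominator cancels the probability of $(K_j,\dots,K_{j+r})$. The terms with $K_j=0$ and $K_j=1$ then cancel each other. Thus
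$$\mathbb E_y[c_j\mid\mathcal F_{j-1}]=0\quad\text{for every }y.\tag{4}$$

Put $Z_j(\beta)=Z_j+\beta^\top c_j$. Let $\widehat F_k$ give $Y_i$ mass proportional to $\mathbf 1\{K_i=k\}/L_i$, with any convention if arm $k$ is empty. Define
$$\widehat V(\beta)=\frac1N\sum_{|i-j|\le d}Z_i(\beta)Z_j(\beta)-\frac1N\sum_{0<|i-j|\le d}Z_iZ_j-W^2(\widehat F_0,\widehat F_1).$$
Let $\widehat\beta$ be a measurable minimizer over $\|\beta\|_\infty\le d$, and set
$$\widehat\tau_d=\frac1N\sum_jZ_j(\widehat\beta),\qquad \widehat V_d=\max\{\widehat V(\widehat\beta),1/d\},\qquad \mathcal C_{N,d}=\widehat\tau_d\pm z\sqrt{\widehat V_d/N}.$$
This construction uses only the log.

**Definition 3 (Uniform stability).** Write $U_i=(p_i,K_i)$. A design is uniformly stable if, for every $r$,
$$\operatorname{Var}_y\Big(\frac1N\sum_{i\le N-r}h_i(U_{i+1},\dots,U_{i+r})\Big)\to0$$
uniformly over $y$ and over 1-Lipschitz functions $h_i$ bounded by one.

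Let $F_{k,N}$ be the empirical distribution of $Y_1(k),\dots,Y_N(k)$. Put
$$v_N=\min_{\|\beta\|_\infty\le d}\frac1N\operatorname{Var}_y\Big(\sum_jZ_j(\beta)\Big),\qquad \Delta_N=\frac1N\sum_i\tau_i^2-W^2(F_{0,N},F_{1,N})\ \ge 0.$$

**Theorem 3.** Suppose the design is uniformly stable and $d$ is fixed. The following hold uniformly over populations.

(a) The Lévy distance between the law of $\sqrt N(\widehat\tau_d-\bar\tau)$ and $\mathcal N(0,v_N)$ tends to zero.

(b) $\widehat V(\widehat\beta)=v_N+\Delta_N+o_{\mathbb P}(1)$, and $\mathcal C_{N,d}$ is honest.

(c) If $d\ge2M$, then $v_N\le N\operatorname{Var}_y(T)+o(1)$ whenever $T$ is IPW, or AIPW with constant predictions in $[-M,M]$.

The proof is in Section S1.3.

**Remark 3.** No population moment needs to converge. If the population means do converge, the running-mean AIPW estimator of [1] is asymptotically equivalent to one in part (c). Also, $\Delta_N=0$ whenever the two potential outcomes rank the units in the same order. This includes additive effects.

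**Definition 4 (Forgetting design).** A design is forgetting if $p_i=\phi(X_{i-1},X_{i-2},\dots)$, with a fixed fictitious history before time 1, and $\sum_{r\ge0}\gamma_r<\infty$, where
$$\gamma_r=\sup\{|\phi(x)-\phi(x')|:\ x,x'\text{ agree in their first }r\text{ entries}\}.$$

Subject to Assumption 1, this includes every time-homogeneous rule based on a fixed sliding window, such as windowed $\varepsilon$-greedy or clipped Thompson sampling. It also includes Lipschitz functions of exponentially discounted counts and rewards.

**Lemma 1.** Forgetting designs, Wei's clipped design [13] and Efron's design [14] are uniformly stable. They are locally stable at every $F$, with convergence uniform in $F$. In the local limit of a forgetting design, $p_0=\phi(X_{-1},X_{-2},\dots)$. In that of Wei's design, $p_0=1/2$.

**Theorem 4.** Suppose the design is uniformly stable and locally stable at $F$, and that its local limit is that of a forgetting design or of Efron's design. Then $\widehat V_d$ converges in $\mathbb P_F$-probability to a constant $V_d$, and
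$$\lim_{d\to\infty}V_d=V^\star .$$
For each design in Lemma 1 there is a sequence $d_N\to\infty$, not depending on $F$, such that $\mathcal C_{N,d_N}$ is honest and
$$\sqrt N\,|\mathcal C_{N,d_N}|\to2z\sqrt{V^\star}\quad\text{in }\mathbb P_F\text{-probability, for every }F.$$

Theorems 2 and 4 together identify the optimal length, including its constant. The main step, in Section S1.4, shows that any variance the controls (3) cannot remove is forced by a perturbation of the population.

## 5 Some illustrative applications

### 5.1 Wei's Adaptive Coin Design

Here $p_i$ is a function of the relative imbalance between the arms, and $p_i\to1/2$ in probability. Hence $\pi(0)=\pi(1)=1/2$ and
$$V^\star=2\sigma_0^2+2\sigma_1^2-\kappa.\tag{5}$$
The AIPW estimator of [1] is therefore efficient. Its interval becomes optimal when the Cauchy–Schwarz bound on the covariance is replaced by the bound of [3].

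### 5.2 Efron's Biased Coin Design

This design chooses the under-represented arm with probability $\eta\in(1/2,1)$ and breaks ties fairly. Section S1.4 shows that $\pi(0)=\pi(1)=1/2$, so (5) holds for every $\eta$. For AIPW, the factor 2 in (5) is replaced by
$$\bar{\mathbb E}[1/p_0]=\frac{1-4\eta+12\eta^2-8\eta^3}{4\eta^2(1-\eta)},$$
as computed in [1]. This diverges as $\eta\to1$, and all of the excess can be removed.

**Remark 4.** The weak-stability variance formula in [1] needs an additional condition on the population. Its proof treats the limiting average of a product as the product of the limiting averages. For a counterexample, take $Y_i(0)=Y_i(1)=\mathbf 1\{i\text{ even}\}$. There is no tie before an even step, so the limiting IPW variance is $1/\{2\eta(1-\eta)\}$. At $\eta=0.9$ this is $5.56$, whereas the formula gives $3.98$. Theorem 3 covers this population.

### 5.3 Response-adaptive designs

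Let $F_0=F_1$ be Bernoulli$(\theta)$ with $0<\theta<1$, so that $\kappa=0$. Put $\zeta_i=2\cdot\mathbf 1\{Y_i>1/2\}-1$, $a=2\eta-1\in(0,1)$ and $b=2\theta-1$. Consider
$$\text{(I)}\quad p_i=\tfrac12(1+a\,\xi_{i-1}\zeta_{i-1}),\qquad\qquad\text{(II)}\quad p_i=\tfrac12(1+a\,\xi_{i-2}\zeta_{i-1}).$$
Design (I) follows the play-the-winner rule [15] with probability $\eta$. In both designs the arithmetic mean of $p_0$ is $1/2$ and the harmonic mean is $2\eta(1-\eta)$.

**Proposition 1.** For design (I),
$$\pi(0)=\pi(1)=\frac12\prod_{n=0}^\infty\frac{1-a^2(ab)^{2n}}{1-(ab)^{2n+2}}.$$
For design (II), $\pi(0)=\pi(1)=1/2$.

At $\eta=\theta=0.9$, design (I) has $\pi(k)\approx0.252$, strictly between $0.18$ and $0.5$. So AIPW can be improved, but the i.i.d. bound cannot be reached.

At $\theta=1/2$, the stationary process $(p_i,K_i)$ has the same law under both designs. Yet (I) has $\pi(k)=2\eta(1-\eta)$, while (II) has $\pi(k)=1/2$. No formula in terms of the law of the propensities and assignments can therefore give the bound.

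This case also shows why the controls must look ahead. Suppose we multiply the weight of unit $i$ by the likelihood ratio $q$ of another sequential design for the first $i-1$ units. Then $q$ has mean one and does not involve $Y_{i-1}$, so it is independent of $p_i$. Hence $\mathbb E_F[q^2/p_i]\ge\mathbb E_F[1/p_i]$. Under (II), every such reweighting loses a factor of at least $1/\{4\eta(1-\eta)\}$.

## 6 Discussion

Fluctuating propensities need not cost precision. By Theorem 1, a unit incurs a loss relative to its mean propensity exactly when its marginal assignment probability depends on the potential outcomes. The efficient propensity measures that loss.

Two limitations remain. First, Theorem 1 covers every design and Theorem 2 every locally stable design, but we prove attainment by an honest interval only under the conditions of Theorem 4. Second, the number of controls grows quickly with $d$, and we do not give a finite-sample rule for choosing them.

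---

# Supplementary Material

## S1 Proofs of Theorems

Write $\tau_i^\circ=\tau_i-(\mu_1-\mu_0)$ and
$$e_k(X_i)=(2k-1)\mathbf 1\{K_i=k\}(Y_i-\mu_k).$$
The polynomial $e_k$ lies in $A$ and has mean zero in both arms. We use the auxiliary Lemmas 2 and 3 of Section S3. We also use the martingale central limit theorem [16]: if an array of uniformly bounded martingale differences satisfies $N^{-1}\sum_iD_i^2\to v$ in probability for a constant $v$, then $N^{-1/2}\sum_iD_i\Rightarrow\mathcal N(0,v)$.

Two facts about local limits will be needed.

- Given $p_0$ and the earlier log, $K_0$ is Bernoulli$(p_0)$, and $Y_0$ then has law $F_{K_0}$. To see this, apply the martingale law of large numbers to continuous test functions.
- The convergence in Definition 2 extends to bounded measurable functions of $r$ consecutive $X_i$. Their law is at most $\nu^{\otimes r}$, so one can approximate by continuous functions in $L^1(\nu^{\otimes r})$.

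### S1.1 Proof of Theorem 1 (Unbiased estimation)

**Lower bound.** Assume $T$ has finite variance, and use the independent coupling. For $w_{ik}\in\mathcal A_{i-1}$, put $s=N^{-1}\sum_{i,k}w_{ik}e_k(X_i)$. Its terms are centered and orthogonal, so
$$\operatorname{Var}_F(s)=N^{-2}\sum_{i,k}\sigma_k^2\,\mathbb E_F[p_i(k)w_{ik}^2].$$
Let $\tilde s$ be the lift of $s$ from Lemma 2. Conditioning first on the data and then on $y$ gives
$$\mathbb E_F[Ts]=\mathbb E_F[T\tilde s]=\mathbb E_F[\bar\tau\tilde s]=N^{-2}\sum_{i,k}\sigma_k^2\,\mathbb E_Fw_{ik}.$$
In the last step, the lift of term $(i,k)$ is centered in row $i$, so only $\tau_i$ contributes, and $\mathbb E[\tilde e_k\tau^\circ]=\sigma_k^2$. Now use $\operatorname{Var}(T)\ge2\operatorname{Cov}(T,s)-\operatorname{Var}(s)$ and optimize each $w_{ik}$.

**Attainment.** Fix $i,k$ and write $p=p_i(k)$ and $\Lambda=\prod_{j<i}L_j$. On $\mathcal A_{i-1}$ with seminorm $(\mathbb E_F[pw^2])^{1/2}$, the functional $w\mapsto\mathbb E_Fw$ has squared norm $1/\pi_i(k)$. The Riesz theorem gives $w^*_{ik}$ with
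$$\mathbb E_F[p(w^*_{ik})^2]=1/\pi_i(k),\qquad \mathbb E_F[(pw^*_{ik}-1)w]=0\quad\text{for all }w\in\mathcal A_{i-1}.$$
Since $\Lambda\le 1$, the function $\Lambda(pw^*_{ik}-1)$ lies in $L^2(\nu^{\otimes(i-1)})$, where it is orthogonal to $\mathcal A_{i-1}$. Lemma 3 gives $\mathbb E_y[pw^*_{ik}]=1$ for almost every $y$. Under Assumption 1 we have $\Lambda p>0$. We can then change $w^*_{ik}$ on a null set so that the representation in Lemma 3, and hence this identity, holds everywhere. The estimator
$$\mu_1-\mu_0+N^{-1}\sum_{i,k}w^*_{ik}e_k(X_i)$$
is unbiased and has the stated variance.

**Equality cases.** The function $w=1$ is optimal in Definition 1 exactly when $\operatorname{Cov}_F(p,w)=0$ for all $w\in\mathcal A_{i-1}$. If this holds, Lemma 3 applied to $\Lambda(p-\mathbb E_Fp)$ shows that $\mathbb E_yp$ is almost everywhere constant. The converse follows from $\operatorname{Cov}_F(p,w)=\operatorname{Cov}_F(\mathbb E_yp,\tilde w)$. The last claim follows from
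$$2\mathbb E_Fw-\mathbb E_F[pw^2]=\mathbb E_F[1/p]-\mathbb E_F[p(w-1/p)^2].\qquad\square$$

### S1.2 Proof of Theorem 2 (Lower bound for intervals)

**A family of priors.** Let $Q$ be the mixture of the quantile coupling and $F_0\otimes F_1$ with weights $1-\varepsilon$ and $\varepsilon$. Then $\kappa_Q=\operatorname{Var}_Q(\tau)$ tends to $\kappa$ as $\varepsilon\to0$. Unmarked expectations below refer to rows drawn i.i.d. from $Q$.

Put $G(k,x)=\mathbb E_Q[\tau^\circ\mid Y(k)=x]$, a bounded element of $A$ with mean zero. Fix $m$ and $w_0,w_1\in\mathcal A_m$. Define the bounded martingale differences
$$s_i=\sum_kw_k(X_{i-m},\dots,X_{i-1})\,e_k(X_i)-G(X_i).$$
The lift $\tilde s_i$ is a bounded function of rows $i-m,\dots,i$ and is centered in row $i$.

Cut the units into consecutive blocks of length $B=\lfloor N^{1/8}\rfloor$, the last possibly shorter. Call $i$ *interior* if $i-m,\dots,i$ lie in one block. For a block $\mathcal B$, put
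$$H_{\mathcal B}=\frac1{\sqrt N}\sum_{i\in\mathcal B\text{ interior}}\tilde s_i,\qquad S_{\mathcal B}=\frac1{\sqrt N}\sum_{i\in\mathcal B\text{ interior}}s_i,\qquad \Theta_{\mathcal B}=\frac1{\sqrt N}\sum_{i\in\mathcal B}\{\tau_i^\circ-G(X_i)\}.$$
All three are $O(B/\sqrt N)$. For fixed $t$ and large $N$, the density $\prod_{\mathcal B}(1+tH_{\mathcal B})$ with respect to $Q^{\otimes N}$ defines a prior on populations. Let $\mathbb P_t$ be the resulting joint law. By Lemma 2, the likelihood ratio of the data is exactly
$$\mathcal L_t=\prod_{\mathcal B}(1+tS_{\mathcal B}).$$

**The likelihood.** Local stability gives $N^{-1}\sum_i s_i^2\to I:=\bar{\mathbb E}s_0^2$. The cross terms in $\sum_{\mathcal B}S_{\mathcal B}^2$ form a martingale with variance $O(B^2/N)$. Also $\sum_{\mathcal B}|S_{\mathcal B}|^3=O(B^2/\sqrt N)\to0$. Thus, with $S_N=\sum_{\mathcal B}S_{\mathcal B}$,
$$\log\mathcal L_t=tS_N-t^2I/2+o_{\mathbb P}(1),\qquad S_N\Rightarrow\mathcal N(0,I).$$
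Given the earlier data, each factor of $\mathcal L_t$ has second moment $1+O(B/N)$. Hence $\mathbb E\mathcal L_t^2$ is bounded. In particular $\mathcal L_t$ is uniformly integrable, and the length bound in the theorem also holds under $\mathbb P_t$.

**The unobserved part of the ATE.** Put $\Theta=\sum_{\mathcal B}\Theta_{\mathcal B}$, which differs from $\sqrt N\bar\tau$ by a function of the data. Given the data, the blocks are independent and $\mathbb E[\Theta_{\mathcal B}\mid\mathcal F_N]=0$. A Taylor expansion gives, locally uniformly in $u$,
$$\mathbb E_t[e^{\mathrm iu\Theta}\mid\mathcal F_N]=\prod_{\mathcal B}\frac{\mathbb E[e^{\mathrm iu\Theta_{\mathcal B}}(1+tH_{\mathcal B})\mid\mathcal F_N]}{1+tS_{\mathcal B}}=\exp\{\mathrm iut\chi_N-u^2\rho_N^2/2+o(1)\},$$
where
$$\rho_N^2=\frac1N\sum_i\operatorname{Var}(\tau_i\mid X_i),\qquad \chi_N=\frac1N\sum_{i\text{ interior}}\operatorname{Cov}\Big(\sum_{j=i-m}^i\tau_j,\ \tilde s_i\ \Big|\ \mathcal F_N\Big).$$
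Both are averages of fixed bounded functions of windows of the $X_i$. They therefore converge in probability to constants $\rho^2$ and $\chi$. We have
$$\rho^2=\kappa_Q-\bar{\mathbb E}G(X_0)^2\ \ge\ \varepsilon\min_k\sigma_k^2>0.$$

To find $\chi$, take expectations in $\chi_N$. Terms with $j<i$ vanish because $\mathbb E[\tau_j^\circ\tilde s_i]=\mathbb E[G(X_j)s_i]=0$. Lemma 2 gives
$$\mathbb E[\tilde G\tau^\circ]=\sum_k(2k-1)\operatorname{Cov}_Q(\tau,Y(k))=\kappa_Q.$$
Consequently $\chi=\sum_k\sigma_k^2\bar{\mathbb E}w_k-\kappa_Q-\bar{\mathbb E}[s_0G(X_0)]$. Since $\bar{\mathbb E}\{s_0+G(X_0)\}^2=\sum_k\sigma_k^2\bar{\mathbb E}[p_0(k)w_k^2]$, we obtain
$$\rho^2+2\chi-I=\sum_k\sigma_k^2\big\{2\bar{\mathbb E}w_k-\bar{\mathbb E}[p_0(k)w_k^2]\big\}-\kappa_Q.\tag{6}$$

**Coverage.** Let $R_N$ be the midpoint of $\mathcal C_N$, shifted and scaled in the same way that takes $\bar\tau$ to $\Theta$. Honesty and the length bound give $\liminf_N\mathbb P_t(|\Theta-R_N|\le\ell)\ge1-\alpha$.

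Pass to a subsequence on which $(S_N,R_N)\Rightarrow(S,R)$ under $\mathbb P_F$, allowing $R=\pm\infty$. Put $\psi(x)=\mathbb P(|\mathcal N(0,\rho^2)-x|\le\ell)$. The two expansions and uniform integrability yield
$$\mathbb E\big[e^{tS-t^2I/2}\,\psi(R-t\chi)\big]\ge1-\alpha\quad\text{for every }t.$$
Integrate $t$ against $\mathcal N(0,1/\lambda)$. In the resulting mixture, $t$ given $(S,R)$ is normal with variance $1/(I+\lambda)$. The integral is thus an average of probabilities that a normal variable with variance $\rho^2+\chi^2/(I+\lambda)$ falls in an interval of length $2\ell$. Each is largest for the centered interval, so
$$\frac{\ell^2}{z^2}\ \ge\ \rho^2+\frac{\chi^2}{I+\lambda}\ \ge\ \rho^2+2\chi-I-\lambda .$$
Apply (6), let $\lambda,\varepsilon\to0$, and take the supremum over $m,w_0,w_1$. $\square$

### S1.3 Proof of Theorem 3 (Uniform CLT and variance estimation)

It suffices to argue along subsequences of an arbitrary sequence of populations.

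**Joint normality.** Put $\Psi_j=(Z_j-\tau_j,\ c_j^\top)^\top$. By (4), $\mathbb E_y[\Psi_j\mid\mathcal F_{j-1}]=0$. Since $\Psi_j$ is determined by time $j+d$, covariances vanish beyond lag $d$. Pass to a subsequence on which the covariance matrix of $N^{-1/2}\sum_j\Psi_j$ converges to some $\Sigma$.

We have $\sum_j\Psi_j=\sum_tD_t$, where
$$D_t=\sum_{j=\max(1,t-d)}^t\big(\mathbb E_y[\Psi_j\mid\mathcal F_t]-\mathbb E_y[\Psi_j\mid\mathcal F_{t-1}]\big).$$
For $j\le t\le j+r$, the expectation of (3) given $\mathcal F_t$ is
$$\frac{\xi_j}{L_j\cdots L_t}\sum_{k_{t+1},\dots,k_{j+r}}g,$$
with each future $X_l$ replaced by $(k_l,Y_l(k_l))$. No future propensity appears. For fixed $y$, the vector $D_t$ is therefore a bounded Lipschitz function of $U_{t-2d},\dots,U_t$, with constants depending only on $d,\delta,M$.

Uniform stability gives $N^{-1}\sum_tD_tD_t^\top\to\Sigma$ in probability. The martingale central limit theorem and the Cramér–Wold device give $N^{-1/2}\sum_j\Psi_j\Rightarrow\mathcal N(0,\Sigma)$.

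**The variance estimator.** We have $\mathbb E_yZ_j(\beta)=\tau_j$, and $\mathbb E_y[Z_iZ_j]=\tau_i\tau_j$ for $i\ne j$. So the first two terms of $\widehat V(\beta)$ together have mean
$$\frac1N\operatorname{Var}_y\Big(\sum_jZ_j(\beta)\Big)+\frac1N\sum_i\tau_i^2 .$$
They form a quadratic in $\beta$ whose coefficients concentrate by uniform stability.

For each $x$, the martingale average
$$\frac1N\sum_i\Big(\frac{\mathbf 1\{K_i=k\}}{L_i}-1\Big)\mathbf 1\{Y_i(k)\le x\}$$
has variance at most $1/(\delta N)$. Hence $\int|\widehat F_k-F_{k,N}|\,dx\to0$ in probability. The error in $W^2$ is at most $4M\sum_k\int|\widehat F_k-F_{k,N}|\,dx$. It follows that, uniformly over $\|\beta\|_\infty\le d$,
$$\widehat V(\beta)-\Delta_N\to v(\beta):=(1,\beta^\top)\,\Sigma\,(1,\beta^\top)^\top\quad\text{in probability}.$$

**The fitted coefficient.** Let $\beta^*$ minimize $v$ on this cube, so that $v_N\to v(\beta^*)$. Let $\Sigma_c$ be the block of $\Sigma$ belonging to the controls. First-order optimality gives
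$$(\widehat\beta-\beta^*)^\top\Sigma_c(\widehat\beta-\beta^*)\le v(\widehat\beta)-v(\beta^*)\to0\quad\text{in probability}.$$
The vector $N^{-1/2}\sum_jc_j$ is tight, and its component in $\ker\Sigma_c$ tends to zero. Since $\widehat\beta$ is bounded, replacing it by $\beta^*$ changes $\sqrt N\widehat\tau_d$ by $o_{\mathbb P}(1)$. This proves (a) and the expansion in (b). Honesty follows because $\widehat V_d\ge\max\{v(\beta^*),1/d\}-o_{\mathbb P}(1)$.

For (c), the AIPW score with predictions $m_0,m_1$ equals
$$Z_j-\xi_j\{m_1+(m_0-m_1)p_j\}/L_j.\tag{7}$$
Outside $2d$ boundary terms, this is $Z_j(\beta)$ for some $\|\beta\|_\infty\le2M$. $\square$

### S1.4 Proof of Theorem 4 (Attainment)

**Step 1: The limiting variance.** In the local limit, the $Z_j-(\mu_1-\mu_0)$ are martingale differences. Each $c_j$ has mean zero given $p_j$ and the earlier log, as one sees by integrating out $X_{j+r},\dots,X_j$ in turn. Local stability therefore gives
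$$\widehat V(\beta)\to\Omega(\beta)-\kappa$$
uniformly on the cube, where $\Omega(\beta)$ is the long-run variance of the stationary sequence $Z_j(\beta)$. Thus $V_d$ exists. Theorems 2 and 3 imply $V_d\ge V^\star$.

Let $\mathcal H$ be the span of the variables $\xi_jg/(L_j\cdots L_{-1})$ with $j\le-1$. Here $g$ is any polynomial in $p_j$, in $X_{j+1},\dots,X_{-1}$, and in finitely many $O_l$ with $l<j$. For $n_0,n_1\in\mathcal H$, consider
$$\mu_1-\mu_0+\sum_k(1+n_k)\,e_k(X_0)/L_0 .$$
By (3) and (7), this is $Z_0$ plus a finite combination of controls with various indices $j$. For all large $d$, the partial sums of its shifts differ by $O(1)$ from those of $Z_j(\beta)$ for an admissible $\beta$. Its centered shifts are martingale differences with variance $\sum_k\sigma_k^2\bar{\mathbb E}[(1+n_k)^2/p_0(k)]$. Hence
$$\limsup_{d\to\infty}V_d\le\sum_k\sigma_k^2J_k-\kappa,\qquad J_k=\inf_{n\in\mathcal H}\bar{\mathbb E}\frac{(1+n)^2}{p_0(k)}.$$
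It remains to prove $J_k\le1/\pi(k)$.

**Step 2: The optimal weight.** Write $p=p_0(k)$. Let $q$ minimize $\bar{\mathbb E}[q^2/p]$ over the $L^2$ closure of $1+\mathcal H$, and put $w=q/p$. Then $w$ is orthogonal to $\mathcal H$. So $\bar{\mathbb E}w=\bar{\mathbb E}[wq]=J_k$, and
$$J_k=2\bar{\mathbb E}w-\bar{\mathbb E}[pw^2].\tag{8}$$

In both kinds of local limit, each propensity is a function of the earlier log. For Efron's design this holds because $p_l=1/2$ identifies a tie, and ties recur.

Fix $m$. Let $\omega=(O_l)_{l<-m}$ have law $P_m$, and let $x=(X_{-m},\dots,X_{-1})$. Then $w$ is a function of $(\omega,x)$. This pair has density
$$\Lambda_m(x\mid\omega)=L_{-m}\cdots L_{-1}\in[\delta^m,1]$$
with respect to $P_m\otimes\nu^{\otimes m}$.

For the generators of $\mathcal H$ with $j=-m$, the denominator cancels this density. Polynomials are dense in $L^2$, so orthogonality to these generators says that
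$$\int(2k_j-1)\,w(\omega,x)\,\nu(dx_j)=0\quad\text{almost everywhere.}\tag{9}$$
The same argument with shorter windows gives (9) for every $j\in[-m,-1]$, because the corresponding reference measures are equivalent. By Lemma 3,
$$w(\omega,\cdot)\ \text{lies in the closure of }\mathcal A_m\text{ in }L^2(\nu^{\otimes m})\quad\text{for almost every }\omega.\tag{10}$$
To compare (8) with (2), we must remove the dependence on $\omega$.

**Step 3: Forgetting designs.** Put $\Gamma=\exp(\sum_r\gamma_r/\delta)$. Any two pasts satisfy $\Lambda_m(x\mid\omega')\le\Gamma\Lambda_m(x\mid\omega)$. So the marginal density $\lambda_m(x)$ is at most $\Gamma\Lambda_m(x\mid\omega)$ for every $\omega$. Define
$$(\mathcal R_mf)(x)=\int f(\omega,x)\,P_m(d\omega).$$
Jensen's inequality gives a bound that is uniform in $m$:
$$\bar{\mathbb E}(\mathcal R_mf)^2\le\iint f^2\,\lambda_m\,d\nu^{\otimes m}\,dP_m\le\Gamma\,\bar{\mathbb E}f^2 .$$
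The operator $\mathcal R_m$ fixes functions of $x$. Also, $w$ is a function of $X_{-1},X_{-2},\dots$, so martingale convergence gives
$$\|\mathcal R_mw-w\|_2\le(1+\sqrt\Gamma)\,\big\|w-\bar{\mathbb E}[w\mid X_{-m},\dots,X_{-1}]\big\|_2\to0 .$$
By (10), $\mathcal R_mw$ lies in the closure of $\mathcal A_m$. Thus $w$ lies in the closure of $\bigcup_m\mathcal A_m$, and (8) gives $J_k\le1/\pi(k)$.

**Step 4: Efron's design.** Given $\omega$ and $K_{-m},\dots,K_{-1}$, the outcomes in the window are independent with laws $F_{K_l}$. By (10), integrating them out of $w$ gives a function $\bar w(\omega)$ that does not depend on these assignments. Meanwhile $p$ is a function of $\omega$ and the assignments. With $\bar p_m=\bar{\mathbb E}[p\mid\omega]$, Jensen's inequality and (8) give
$$J_k\le\bar{\mathbb E}[2\bar w-\bar p_m\bar w^2]\le\bar{\mathbb E}[1/\bar p_m].$$
On each parity class the imbalance converges to a symmetric stationary law, so $\bar p_m\to1/2$ in probability. Hence $J_k\le2$.

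Constant weights in (2) give $1/\pi(k)\ge2$, so $J_k\le 1/\pi(k)$. Step 1 also gives $\sum_k\sigma_k^2/\pi(k)\le\sum_k\sigma_k^2J_k$. Therefore $\pi(0)=\pi(1)=1/2$.

**Step 5: A single procedure.** For the designs in Lemma 1, the convergence $\widehat V_d\to V_d$ is uniform in $F$ for each $d$. Choose $d_N\to\infty$ so slowly that
$$\inf_y\mathbb P_y(\bar\tau\in\mathcal C_{N,d_N})\ge1-\alpha-\frac1{d_N},\qquad \sup_F\mathbb P_F\Big(|\widehat V_{d_N}-V_{d_N}|>\frac1{d_N}\Big)\le\frac1{d_N}.$$
This interval has both required properties. $\square$

## S2 Proofs of Lemma 1 and Proposition 1

### S2.1 Proof of Lemma 1

**Forgetting designs.** Run two copies from different pasts, using the same potential outcomes and the same uniform random variables. If their last $r$ observations agree, the next ones differ with probability at most $\gamma_r\le1-2\delta$.

Since $\gamma_r$ is nonincreasing, the length of the current agreement dominates the chain that moves from $r$ to $0$ with probability $\gamma_r$ and otherwise to $r+1$. This chain tends to infinity because $\prod_r(1-\gamma_r)>0$. So the two logs become close on any fixed window at a large lag, uniformly over pasts and populations.

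Covariances of bounded equicontinuous window functions therefore tend to zero uniformly with the lag. This gives uniform stability. Under $\mathbb P_F$, the same coupling shows that the laws of windows at time $i$ form a Cauchy sequence, uniformly in $F$. Their limits are consistent and stationary, and the covariance bound gives local stability.

Windows of the $X_i$ converge in total variation, and $p_i$ is within $\gamma_r$ of a fixed function of the last $r$ observations. Hence $p_0=\phi(X_{-1},X_{-2},\dots)$ in the limit.

**Efron's design.** The imbalance does not depend on $y$. Its two-step chain is irreducible, aperiodic and positive recurrent on each parity class [14]. This gives the same decay of covariances, and the ergodic theorem gives the local limit. Outcomes are independent given the assignments, so the convergence is uniform in $F$.

**Wei's design.** Here $p_i\to1/2$ in probability, regardless of $y$ [1, Lemma 1]. Common uniform variables couple the assignments to fair coins with $o(N)$ expected disagreements. Both properties follow. $\square$

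### S2.2 Proof of Proposition 1

**Design (I).** For $|u|\le1$, let
$$f_m(u)=\inf\big\{\bar{\mathbb E}[(1+u\xi_0)w^2]:\ w\in\mathcal A_m,\ \bar{\mathbb E}w=1\big\}.$$
Then $\pi(k)=\frac12\lim_mf_m(2k-1)$, and $f_0=1$ by symmetry. Averaging over $K_0$ replaces $1+u\xi_0$ by $1+ua\xi_{-1}\zeta_{-1}$.

Integrating $Y_{-1}$ out of $w\in\mathcal A_m$ gives some $w'\in\mathcal A_{m-1}$ that does not depend on $K_{-1}$. By the conditional Cauchy–Schwarz inequality, the objective is at least $\bar{\mathbb E}[h(\xi_{-1})w'^2]$, where
$$h(\xi)=\Big(\mathbb E_\zeta\frac1{1+ua\xi\zeta}\Big)^{-1}=\frac{1-u^2a^2}{1-u^2a^2b^2}\,(1+uab\,\xi).$$
Equality holds for $w=w'h(\xi_{-1})/(1+ua\xi_{-1}\zeta_{-1})$. This choice is admissible because the factor multiplying $w'$ has mean one in both arms. Thus
$$f_m(u)=\frac{1-u^2a^2}{1-u^2a^2b^2}\,f_{m-1}(uab),$$
and iteration gives the product.

**Design (II).** The local limit does not depend on the start, so take $p_1=p_2=1/2$. Fix $y$ and suppose $(\xi_{i-2},\xi_{i-1})$ is uniform. Since $\zeta_{i-1}$ is a function of $\xi_{i-1}$, we have $\mathbb E_y[\xi_i\mid\xi_{i-1}]=0$. So $(\xi_{i-1},\xi_i)$ is uniform too.

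By induction, $\mathbb P_y(K_i=1)=1/2$ for all $i$ and $y$. As in the proof of Theorem 1(c), $p_i$ is uncorrelated with $\mathcal A_{i-1}$. Letting $i\to\infty$ shows that constant weights are optimal in (2). $\square$

## S3 Proofs of Auxiliary Lemmas

**Lemma 2 (Lifting to populations).** Let the rows $y_i$ be i.i.d. from a coupling $Q\ge\varepsilon F_0\otimes F_1$ with $\varepsilon>0$, and put $\varrho=d(F_0\otimes F_1)/dQ$. For bounded $a\in A$ with common mean $c$, define the bounded function
$$\tilde a(y_i)=c+\varrho(y_i)\{a(0,Y_i(0))+a(1,Y_i(1))-2c\}.$$
Then
$$\mathbb E\tilde a=c,\qquad \mathbb E[\tilde a\,\tau^\circ]=\sum_k(2k-1)\operatorname{Cov}_{F_k}(a(k,Y),Y).$$
The rows are independent given the data, and for bounded $a_i\in A$,
$$\mathbb E\Big[\prod_i\tilde a_i(y_i)\ \Big|\ \mathcal F_N\Big]=\prod_ia_i(X_i).$$
A linear combination of such products is lifted term by term.

*Proof.* The factor $\varrho$ turns expectations under $Q$ into expectations under $F_0\otimes F_1$. This gives the first two identities. Testing against functions of $Y(k)$ gives $\mathbb E_Q[\tilde a\mid Y(k)]=a(k,Y(k))$ in the same way.

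The probability of an assignment sequence given $y$ is $\prod_iL_i$, which depends only on observed entries. Given the data, the rows are therefore independent with laws $Q(\cdot\mid Y(K_i)=Y_i)$. The product formula follows. $\square$

**Lemma 3.** A function $f\in L^2(\nu^{\otimes m})$ lies in the closure of $\mathcal A_m$ if and only if $\int(2k_j-1)f\,\nu(dx_j)=0$ almost everywhere for every $j$. If instead $f$ is orthogonal to $\mathcal A_m$, then almost everywhere
$$f(x)=\sum_{j=1}^m(2k_j-1)\,g_j(x),$$
where $g_j$ does not depend on $x_j$. For any population, a function of this form sums to zero over the $2^m$ points $x=(k_j,Y_j(k_j))_{j\le m}$.

*Proof.* The space $A$ is the orthogonal complement of the function $2k-1$ in $L^2(\nu)$. Projection onto $A$ preserves polynomials, so polynomials are dense in $A$.

Let $\Pi_j$ be this projection acting on coordinate $j$. The $\Pi_j$ commute, and their product projects onto the closure of $\mathcal A_m$. This proves the first claim. For the second, use
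$$\mathrm{Id}-\Pi_1\cdots\Pi_m=\sum_j(\mathrm{Id}-\Pi_j)\,\Pi_1\cdots\Pi_{j-1},$$
and note that the range of $\mathrm{Id}-\Pi_j$ consists of functions $(2k_j-1)g_j$. In the sum over assignments, the $j$th term cancels between $k_j=0$ and $k_j=1$. $\square$
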